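\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Mutual Information Formula for Rectangular Matrix Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a formula of Pourkamali and Macris, which expresses the asymptotic mutual information between a rotationally invariant rectangular matrix and its observation in Gaussian noise through a log-spherical integral. The proof rests on one elementary lemma: to leading order, the differential entropy of the observation is given by the logarithmic energy of its singular values. The same lemma shows that the log-spherical integral has a limit, so no large deviation theory is needed. The limiting spectrum of the signal may have atoms or unbounded support.
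\end{abstract}

\section{Introduction}
In matrix denoising, the mutual information measures how much of a hidden matrix survives the addition of noise. Let the signal $\bS\in\bR^{N\times M}$ be \textit{invariant}, meaning that $\bU\bS\bV^T$ has the law of $\bS$ for all orthogonal $\bU,\bV$. The data are
\begin{equation}
\bY=\sqrt{\lambda}\,\bS+\bZ ,
\end{equation}
where $\lambda\geq0$ and $\bZ$ is independent of $\bS$, with i.i.d.\ $\mathcal N(0,1/N)$ entries. As in \cite{PM}, we take $N\leq M$ and $N/M\to\alpha\in(0,1]$.

The connection between this problem and spherical integrals was found by methods of statistical physics \cite{BM,MKMZ,TEKMZ}. Pourkamali and Macris made it a theorem \cite{PM}, \cite[Theorem 4]{PMlong}; see \cite{PBM} for symmetric matrices. The proof in \cite{PM} freezes the spectrum of the signal at an i.i.d.\ sample, and controls the resulting change of free energy by a pseudo-Lipschitz estimate and a Wasserstein argument. It then takes the limit of the spherical integral from Guionnet and Huang \cite{GH}, whose theorem rests on a large deviation principle for the Dyson Bessel process.

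We replace all of these steps by a direct computation of the entropy of $\bY$. The key observation is that, for any invariant prior, the likelihood ratio of $\bY$ against pure noise is nondecreasing in each singular value. Since the density of the singular values integrates to one, this monotonicity determines the entropy to leading order. The only inputs from random matrix theory are the Jacobian of the singular value decomposition and the convergence of the spectrum of $\bY$.

Several ingredients are borrowed. Writing the law of the singular values through a spherical integral is the starting point of \cite{GH}. Separating ordered eigenvalues by an increasing shift is a classical device, from the work of Voiculescu on free entropy \cite{V} and of Ben Arous and Guionnet on Wigner's law \cite{BAG}. Our energy is, up to normalization, the rectangular free entropy of \cite{BGent}, and convergence of classical to free entropy is known for other ensembles, such as those with convex potentials \cite{J}. The closed form that we obtain along the way is also known. It was derived from \cite{GH} in \cite{TEKMZ}, up to a constant and without a claim of full rigor, and its symmetric analogue appears in \cite{MKMZ,PBM,MM}. Our contribution is the proof. We do not address the replica statements of \cite{PM} on estimators.

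\textit{Organization}: Section \ref{results} lists the tools and states the theorem. Section \ref{entropy} proves the entropy lemma, and Section \ref{mi} deduces the theorem. Section \ref{finite}, which the proof does not use, adds a non-asymptotic version.

\textit{Notation}: Singular values are listed in nondecreasing order, and ESD stands for their empirical distribution. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $|x|_1=\sum_i|x_i|$, $m_2(\mu)=\int x^2\,d\mu$, and $h$ for differential entropy in nats. For $x\in\bR^N$, $\diag(x)$ is the $N\times M$ matrix with diagonal $x$ and zeros elsewhere. If $f$ is a function of matrices, $f(x)$ means $f(\diag(x))$. Dependence on $N$ is usually suppressed.

\section{Main Results}\label{results}
\subsection{Preliminaries on Random Matrix Theory}
Let $W=\{x\in\bR^N:0<x_1<\dots<x_N\}$ and
\begin{equation*}
\Delta(x)=\prod_{i<j}(x_j^2-x_i^2)\prod_i x_i^{M-N}.
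\end{equation*}
We use three standard facts.

\textit{(F1) Jacobian} \cite[Proposition 4.1.3]{AGZ}. If an $N\times M$ random matrix has a density $p$ that depends only on the singular values, then its vector of singular values has density $c_N\Delta(x)p(x)$ on $W$. The constant $c_N>0$ depends only on the dimensions.

\textit{(F2) Limiting spectrum} \cite[Theorem 1.1]{DS}. If $\bX$ is independent of $\bZ$ and its ESD converges weakly, almost surely, to a deterministic law $\mu$, then the ESD of $\bX+\bZ$ converges in the same sense to a law depending only on $\mu$ and $\alpha$. This law is the rectangular free convolution $\mu\boxplus_\alpha\mu_{\rm MP}$ of \cite{BGconv}, where $\mu_{\rm MP}$ is the limiting ESD of $\bZ$.

\textit{(F3) Quantiles and Vitali's theorem}. If the empirical distribution of $x_1\leq\dots\leq x_N$ converges weakly to a law with quantile function $Q$, then $x_{\lceil Nu\rceil}\to Q(u)$ at each continuity point $u\in(0,1)$ of $Q$, hence almost everywhere. On a finite measure space, a sequence that converges almost everywhere and is bounded in $L^2$ converges in $L^1$.

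For a law $\nu$ on $\bR_+$ with $m_2(\nu)<\infty$, define the \textit{energy}
\begin{equation*}
\cE(\nu)=\frac12\iint\ln|x^2-y^2|\,d\nu(x)\,d\nu(y)+\Big(\frac1\alpha-1\Big)\int\ln x\,d\nu(x)\ \in[-\infty,\infty),
\end{equation*}
where the second term is omitted if $\alpha=1$.

\subsection{Mutual Information}
\begin{assumption}\label{ass}
The ESD of the invariant matrix $\bS$ converges weakly, almost surely, to a deterministic law $\mu_S$, and $\bE\|\bS\|^2=O(N)$.
\end{assumption}
This is weaker than the hypotheses of \cite{PM}. There, $\|\bS\|^2/N$ is almost surely bounded by a constant, and $\mu_S$ is a compactly supported density with finite logarithmic energy and finite logarithmic moment.

Put $\mu=\mu_{\sqrt\lambda S}$, the limiting ESD of $\sqrt\lambda\bS$, and $\nu=\mu\boxplus_\alpha\mu_{\rm MP}$. Both have finite second moment by Fatou's lemma. With $\bU,\bV$ independent Haar orthogonal matrices, the spherical integral is
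\begin{equation*}
I_{N,M}(\bA,\bB)=\bE_{\bU,\bV}\,e^{N\Tr[\bA^T\bU\bB\bV^T]} .
\end{equation*}
It depends only on the singular values of $\bA$ and $\bB$. Call a deterministic sequence of pairs $(\bA,\bB)$ \textit{admissible} if the two ESDs converge weakly to $\mu$ and $\nu$, $\|\bA\|^2/N\to m_2(\mu)$, and $\|\bB\|^2=O(N)$. For example, one may take as singular values the quantiles of $\mu$ and $\nu$ at levels $(i-1)/N$.

\begin{theorem}[\textbf{Mutual Information}]\label{main}
Under Assumption \ref{ass}, $\frac1{MN}\ln I_{N,M}(\bA,\bB)$ has the same finite limit $J[\mu,\nu]$ along all admissible sequences, and
\begin{align}
\lim_{N\to\infty}\frac1{MN}\cI_N(\bS;\bY)
&=\lambda\alpha\int x^2\,d\mu_S(x)-J[\mu_{\sqrt\lambda S},\,\mu_{\sqrt\lambda S}\boxplus_\alpha\mu_{\rm MP}]\label{formula}\\
&=\alpha\big(\cE(\nu)-\cE(\mu_{\rm MP})\big).\label{closed}
\end{align}
If moreover $\|\bS\|^2/N\to m_2(\mu_S)$ almost surely, then $\frac1{MN}\ln I_{N,M}(\sqrt\lambda\bS,\bY)\to J[\mu,\nu]$ almost surely.
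\end{theorem}

Equation \eqref{formula} is the theorem of \cite{PM}. We normalize $J$ by $MN$, as in \cite{PMlong}; the factor $N^2$ printed in the definition in \cite{PM} should be read this way. The extra condition in the last sentence concerns only the description of $J$ as a limit along $(\sqrt\lambda\bS,\bY)$. We show in Section \ref{comments} that it cannot be omitted.

\section{Computation of the Entropy}\label{entropy}
\begin{lemma}\label{lem}
Let $\bX$ be invariant and independent of $\bZ$, with $\bE\|\bX\|^2=O(N)$. Suppose that the ESD of $\bY=\bX+\bZ$ converges weakly, almost surely, to a deterministic law $\nu$. Then $\cE(\nu)$ is finite and
\begin{equation*}
h(\bY)=\ln c_N+N^2\cE(\nu)+o(N^2).
\end{equation*}
\end{lemma}
The proof occupies the rest of this section.

\subsection{Monotonicity}
Let $\varphi(y)\propto e^{-N\|y\|^2/2}$ be the density of $\bZ$. The density of $\bY$ is
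\begin{equation}\label{density}
p(y)=\varphi(y)L(y),\qquad L(y)=\bE\,e^{N\Tr[\bX^Ty]-\frac N2\|\bX\|^2}.
\end{equation}
The function $L$ is convex and depends only on the singular values of $y$. On diagonal matrices it is therefore convex and even in each coordinate, hence nondecreasing in each coordinate on $\bR_+^N$. Also, adding a vector of $W$ to $x$ increases each factor $x_j-x_i$, $x_j+x_i$, $x_i$ of $\Delta(x)$. Thus for all $x,t\in W$,
\begin{equation}\label{mono}
p(x+t)\geq p(x)\,e^{-N\langle x,t\rangle-\frac N2\|t\|^2},\qquad \Delta(x+t)\geq\Delta(x).
\end{equation}

Let $\gamma$ be the vector of singular values of $\bY$, which lies in $W$ almost surely. Choose a constant $C$ with $\bE\|\gamma\|^2=\bE\|\bX\|^2+M\leq C^2N$, so that $\bE|\gamma|_1\leq CN$. Fix $\varepsilon\in(0,1]$ and define $s\in W$ by $s_i=\varepsilon i/N$. We compare
\begin{equation*}
H=h(\bY)-\ln c_N=-\bE\ln\big(c_Np(\gamma)\big)\qquad\text{and}\qquad D=\bE\ln\Delta(\gamma+s).
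\end{equation*}
The entropy is finite, because $p$ is bounded and $\bY$ has a finite second moment.

\subsection{Limit of the Jacobian}
Put $x=\gamma+s$. For $u,v\in(0,1)$ write $i=\lceil Nu\rceil$ and $j=\lceil Nv\rceil$. Then
\begin{equation}\label{riemann}
\frac{\ln\Delta(x)}{N^2}=\iint_{u<v}\mathbf 1_{i<j}\ln(x_j^2-x_i^2)\,du\,dv+\Big(\frac MN-1\Big)\int_0^1\ln x_i\,du .
\end{equation}
The shift controls the singularity of the logarithm:
\begin{equation*}
\frac{\varepsilon i}{N}\leq x_i\leq1+\gamma_i,\qquad
\Big(\frac{\varepsilon(j-i)}N\Big)^2\leq x_j^2-x_i^2\leq(1+\gamma_j)^2\quad(i<j).
\end{equation*}
We have $\frac1N\sum_{k=1}^N\ln^2(k/N)\leq\int_0^1\ln^2u\,du=2$ and $\ln(1+\gamma_i)\leq\gamma_i$. So both integrands in \eqref{riemann} are bounded in $L^2$ of probability times Lebesgue measure, uniformly in $N$. In particular $D$ is finite. By (F3), $x_{\lceil Nu\rceil}$ converges almost everywhere to the positive, strictly increasing function $Q_\varepsilon(u)=Q(u)+\varepsilon u$, where $Q$ is the quantile function of $\nu$. Vitali's theorem gives
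\begin{equation}\label{Dlim}
\frac D{N^2}\ \longrightarrow\ \cE_\varepsilon:=\iint_{u<v}\ln\big(Q_\varepsilon(v)^2-Q_\varepsilon(u)^2\big)\,du\,dv+\Big(\frac1\alpha-1\Big)\int_0^1\ln Q_\varepsilon(u)\,du\ \in\bR .
\end{equation}
As $\varepsilon\downarrow0$ these integrands decrease, so $\cE_\varepsilon\downarrow\cE(\nu)$ by monotone convergence.

\subsection{Upper and Lower Bounds}
By Jensen's inequality, (F1) and \eqref{mono},
\begin{equation}\label{upper}
H-D-\bE|\gamma|_1=\bE\ln\frac{e^{-|\gamma|_1}}{c_Np(\gamma)\Delta(\gamma+s)}
\leq\ln\int_We^{-|x|_1}\frac{\Delta(x)}{\Delta(x+s)}\,dx\leq0 .
\end{equation}

For the other direction, let $T=W\cap(0,\varepsilon)^N$, whose volume is $\varepsilon^N/N!\geq(\varepsilon/N)^N$. For $t\in T$, the vector $s+t$ lies in $W$ and has entries at most $2\varepsilon$. Since $c_N\Delta p$ is a probability density on $W$, \eqref{mono} gives
\begin{equation*}
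1\geq\int_Tc_N\Delta(\gamma+s+t)\,p(\gamma+s+t)\,dt
\geq\Big(\frac\varepsilon N\Big)^Nc_N\Delta(\gamma+s)\,p(\gamma)\,e^{-2\varepsilon N|\gamma|_1-2\varepsilon^2N^2}.
\end{equation*}
Taking logarithms and expectations,
\begin{equation}\label{lower}
H\geq D-2(C+1)\varepsilon N^2-N\ln(N/\varepsilon).
\end{equation}
By \eqref{Dlim}, \eqref{upper} and \eqref{lower}, the sequence $H/N^2$ is bounded, and each of its limit points lies in $[\cE_\varepsilon-2(C+1)\varepsilon,\ \cE_\varepsilon]$. Letting $\varepsilon\downarrow0$ shows that each limit point equals $\cE(\nu)$. This proves Lemma \ref{lem}. \hfill$\square$

\section{Computation of the Mutual Information}\label{mi}
\subsection{Proof of Theorem \ref{main}}
We have $\cI_N(\bS;\bY)=h(\bY)-h(\bZ)$. By (F2), Lemma \ref{lem} applies to $\bX=\sqrt\lambda\bS$ and to $\bX=0$. The constant $c_N$ cancels, and
\begin{equation*}
\frac1{MN}\cI_N(\bS;\bY)\ \longrightarrow\ \ell:=\alpha\big(\cE(\nu)-\cE(\mu_{\rm MP})\big).
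\end{equation*}

Next, for a fixed matrix $\bA$, let $\bY_A=\bU\bA\bV^T+\bZ$, with Haar matrices $\bU,\bV$ independent of each other and of $\bZ$. For this signal, \eqref{density} reads $L(y)=e^{-N\|\bA\|^2/2}I_{N,M}(\bA,y)$. Since $-\bE\ln\varphi(\bY_A)=h(\bZ)+\frac N2\|\bA\|^2$, we get the exact identity
\begin{equation}\label{orbit}
h(\bY_A)-h(\bZ)=N\|\bA\|^2-\bE\ln I_{N,M}(\bA,\bY_A).
\end{equation}
Let $(\bA,\bB)$ be admissible. By (F2), the ESD of $\bY_A$ also converges to $\nu$, so by Lemma \ref{lem} the left side of \eqref{orbit} is $MN\ell+o(N^2)$. Hence
\begin{equation}\label{mean}
\frac1{MN}\bE\ln I_{N,M}(\bA,\bY_A)\ \longrightarrow\ \lambda\alpha\,m_2(\mu_S)-\ell .
\end{equation}

It remains to replace $\bY_A$ by $\bB$. Let $a,b,\gamma$ be the vectors of singular values of $\bA,\bB,\bY_A$, and put $d=\gamma-b$. Then $\bE\|d\|^2=O(N)$, and $\bE|d|_1=o(N)$ by (F3). For $K>0$, split $a=a'+a''$ with $a_i'=\min(a_i,K)$. For all orthogonal $\bU,\bV$,
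\begin{equation*}
\big|\Tr[\diag(a)^T\bU\diag(d)\bV^T]\big|\leq K|d|_1+\|a''\|\,\|d\| .
\end{equation*}
Comparing the exponents in the two spherical integrals therefore gives
\begin{equation*}
\frac1{N^2}\big|\bE\ln I_{N,M}(\bA,\bY_A)-\ln I_{N,M}(\bA,\bB)\big|
\leq K\,\frac{\bE|d|_1}N+\frac{\|a''\|}{\sqrt N}\,\frac{\bE\|d\|}{\sqrt N}.
\end{equation*}
Here $\|a''\|^2/N\leq(\|a\|^2-\|a'\|^2)/N\to\int(x^2-K^2)_+\,d\mu$. So the right side vanishes when $N\to\infty$ and then $K\to\infty$. By \eqref{mean}, $J[\mu,\nu]$ exists and equals $\lambda\alpha\,m_2(\mu_S)-\ell$. This proves \eqref{formula} and \eqref{closed}.

Finally, $\|\bZ\|^2/N$ has mean $M/N$ and variance $O(N^{-2})$, so it is almost surely bounded by the Borel--Cantelli lemma. Under the extra condition of the theorem, $(\sqrt\lambda\bS,\bY)$ is thus almost surely admissible, which gives the last assertion. \hfill$\square$

\subsection{Two Examples}\label{comments}
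\subsubsection{Gaussian signal}
If $\bS$ has the law of $\bZ$, then $\nu$ is $\mu_{\rm MP}$ dilated by $\sqrt{1+\lambda}$. Dilation by $r$ adds $\alpha^{-1}\ln r$ to $\cE$. So \eqref{closed} equals $\frac12\ln(1+\lambda)$, the value for the scalar Gaussian channel.

\subsubsection{One large singular value}
Take $\lambda=1$ and $\bS=\bU\diag(a)\bV^T$ with Haar $\bU,\bV$, where $a_i=1+i/N$ for $i<N$ and $a_N=\sqrt N$. The hypotheses of \cite{PM} hold with $\mu_S$ uniform on $[1,2]$, but $\|\bS\|^2/N\to m_2(\mu_S)+1$. Thus these hypotheses do not imply the convergence of second moments used in the proof in \cite{PM}.

Formula \eqref{formula} still holds here, by Theorem \ref{main}. However, by \eqref{orbit}, the mean of $\frac1{MN}\ln I_{N,M}(\bS,\bY)$ tends to $J[\mu,\nu]+\alpha$. These random variables are bounded in $L^2$, because
\begin{equation}\label{cs}
|\ln I_{N,M}(\bA,\bB)|\leq N\|\bA\|\,\|\bB\| ,
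\end{equation}
so they cannot converge almost surely to $J[\mu,\nu]$. For such priors, $J$ must be understood as a function of the two limiting laws, as in Theorem \ref{main}.

\section{A Finite-Size Formula}\label{finite}
Identity \eqref{orbit} also gives a version of \eqref{formula} in every dimension, without Lemma \ref{lem} and without any convergence assumption.

\begin{proposition}\label{prop}
For every invariant $\bS$ with $P=\lambda\,\bE\|\bS\|^2<\infty$,
\begin{equation*}
0\leq\cI_N(\bS;\bY)-\Big(NP-\bE\ln I_{N,M}(\sqrt\lambda\bS,\bY)\Big)\leq\frac N2\ln(1+P).
\end{equation*}
\end{proposition}
\begin{proof}
Realize $\bS$ as $\bU\diag(\sigma)\bV^T$, where the singular values $\sigma$ and the Haar matrices $\bU,\bV$ are independent. As $\sigma$ is a function of $\bS$, the chain rule gives
\begin{equation*}
\cI_N(\bS;\bY)=\cI_N(\bS;\bY\mid\sigma)+\cI_N(\sigma;\bY).
\end{equation*}
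By \eqref{orbit}, the first term is the bracket in the statement. The second is nonnegative, and can only increase if $\bU,\bV$ are revealed along with $\bY$. One then observes $\sqrt\lambda\diag(\sigma)+\bU^T\bZ\bV$, where $\bU^T\bZ\bV$ has the law of $\bZ$ and is independent of $(\sigma,\bU,\bV)$. Only the diagonal is informative. It consists of $N$ scalar Gaussian channels with noise variance $1/N$ and total power $P$, whose capacity is $\frac N2\ln(1+P)$ \cite[Chapter 9]{CT}.
\end{proof}

When $P=O(N)$, the error after division by $MN$ is $O(\ln N/N)$. Suppose, as in the proof in \cite{PM}, that $\|\bS\|^2/N$ is bounded by a constant and converges almost surely to $m_2(\mu_S)$. If the almost sure limit $J$ is taken as given, Proposition \ref{prop} alone then yields \eqref{formula}, since \eqref{cs} and Vitali's theorem turn that limit into a limit of expectations.

\end{document}
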